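# Matching Lower and Upper Bounds on the Distance from Bernoulli Sums to the Infinitely Divisible Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Barbour–Hall bounds determine, up to absolute constants, the total variation distance between a sum of independent Bernoulli variables and the Poisson law with the same mean. We obtain the same precision when the Poisson law is replaced by the best infinitely divisible law. For arbitrary success probabilities, a closed-form expression gives the smallest error up to absolute constants, in both the total variation and the Kolmogorov distance. For sums of independent Bernoulli vectors in dimension $d$, each equal to zero with probability at least $\alpha>0$, the smallest total variation error has the order of that of the worst coordinate, with constants depending only on $d$ and $\alpha$.

## I. Introduction

A count of rare independent events is usually approximated by a Poisson law. When more accuracy is needed, one turns to a translated Poisson law, a difference of Poisson variables or a compound Poisson law. All of these are infinitely divisible, so a lower bound valid for that whole class shows how much any such refinement can gain.

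**Definition 1.** For probability measures $P,Q$ on $\mathbb R^d$, let $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$, where $A$ ranges over Borel sets. For $d=1$, restricting $A$ to half-lines gives the Kolmogorov distance $d_{\rm K}$. For a random vector $S$ and a random variable $W$, put
$$\Delta(S)=\inf_D d_{\rm TV}(P_S,D),\qquad \Delta_{\rm K}(W)=\inf_D d_{\rm K}(P_W,D),$$
where $D$ ranges over all infinitely divisible laws on the corresponding space.

We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ for $f\lesssim g\lesssim f$. Constants are absolute in scalar statements, and depend only on $d$ and $\alpha$ in vector statements. Also, $x_\pm=\max\{\pm x,0\}$.

For the Poisson law with the same mean, the order of the error is known.

**Theorem 1 (Barbour and Hall (1984)).** Let $W$ be a sum of independent Bernoulli variables with means $p_1,\dots,p_n$, and let $\lambda=\sum_ip_i>0$. Then
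$$\frac{1}{32\max\{1,\lambda\}}\sum_ip_i^2\le d_{\rm TV}(P_W,{\rm Po}(\lambda))\le\frac{1-e^{-\lambda}}{\lambda}\sum_ip_i^2 .$$

Sason (2013) sharpened this lower bound by optimizing the test function in the Chen–Stein identity. As he stresses, the ratio of the two bounds is controlled for every choice of the $p_i$. We seek bounds with this property for $\Delta$.

Estimating the distance from a sum to the infinitely divisible laws is a problem of Kolmogorov (1956). Arak (1981) proved that the worst value of $\Delta_{\rm K}$ over sums of $n$ i.i.d. variables has order $n^{-2/3}$. Binomial laws were treated by Meshalkin (1960, 1961), Presman (1983), and Arak and Zaitsev (1988).

This paper determines the order of $\Delta$ and $\Delta_{\rm K}$ for every sum of independent Bernoulli variables. It then determines the order of $\Delta$ in any fixed dimension, when the probability that a summand vanishes is bounded below.

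## II. Two-Sided Bounds on the Distance to the Infinitely Divisible Laws

For $W$ as in Theorem 1, put $q_i=\min\{p_i,1-p_i\}$ and
$$a=\sum_{p_i\le1/2}q_i,\qquad b=\sum_{p_i>1/2}q_i,\qquad \beta=\sum_iq_i^2,$$
$$v=\max\{1,a+b\},\qquad \tau=2\min\{a,b\}-\beta .$$
If $\beta=0$, then $W$ is constant and $\Delta(W)=0$.

**Theorem 2.** For all $n$ and all $p_1,\dots,p_n\in[0,1]$ with $\beta>0$,
$$\Delta_{\rm K}(W)\asymp\Delta(W)\asymp\mathcal E,$$
where
$$\mathcal E=\frac{\beta}{v^2}+\min\left\{\frac1{v^2},\ \frac{\tau_-}{v}+\frac{\beta^2}{v^2\tau_++\beta v^{3/2}}\right\}. \tag{1}$$
This order is attained by an explicit integer translate of a compound Poisson law with at most three jump sizes.

*Proof.* See Sections IV-A and IV-C. ∎

**Remark 1.** Each term in (1) has its own cause. The term $\beta/v^2$ is a fourth-order discrepancy that no infinitely divisible law removes. The term $1/v^2$ is the price of using a translation other than $\#\{i:p_i>1/2\}$. If that translation is kept, the mean and variance can both be matched only when $\tau\ge0$, which accounts for $\tau_-/v$. When $\tau$ is positive but small, matching the third cumulant calls for jumps of size about $\beta/\tau$, which accounts for the last term.

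**Remark 2.** One almost deterministic summand can change the order of the error. Take $L^4$ summands of mean $L^{-3}$ and one of mean $1-b$, with $L$ a large integer. For $b=0$, $b=\frac12L^{-2}$ and $b=L^{-2}$, formula (1) gives the orders $L^{-3}$, $L^{-7/2}$ and $L^{-4}$, respectively.

If all $p_i\le\frac12$, then $\tau=-\beta$, and the formula simplifies.

**Corollary 1.** If all $p_i\le\frac12$, then
$$\Delta_{\rm K}(W)\asymp\Delta(W)\asymp\min\left\{\frac\beta v,\frac{1+\beta}{v^2}\right\},\qquad \beta=\sum_ip_i^2,\quad v=\max\{1,\lambda\}.$$

We turn to vectors. Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$.

**Theorem 3.** Let $X_1,\dots,X_n$ be independent with values in $\{0,e_1,\dots,e_d\}$. Suppose that $\mathbb P(X_i=0)\ge\alpha>0$ for all $i$, and write $p_{ir}=\mathbb P(X_i=e_r)$. Let $S=(S_1,\dots,S_d)=\sum_iX_i$ and
$$\lambda_r=\sum_ip_{ir},\qquad\beta_r=\sum_ip_{ir}^2,\qquad v_r=\max\{1,\lambda_r\}.$$
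Then, with constants depending only on $d$ and $\alpha$,
$$\Delta(S)\asymp\max_r\Delta_{\rm K}(S_r)\asymp\max_r\,\min\left\{\frac{\beta_r}{v_r},\frac{1+\beta_r}{v_r^2}\right\}. \tag{2}$$

*Proof.* See Section IV-D. ∎

**Remark 3.** No relation among the $\lambda_r$ is assumed. Some may tend to zero while others grow at unrelated rates. The dependence between the coordinates still costs only a constant factor.

**Corollary 2.** Let $T_n$ be a sum of $n$ i.i.d. random vectors whose common law is supported on at most $d+1$ points, where $d\ge1$. Then $\Delta(T_n)\le C_d\,n^{-2/3}$, uniformly in the points and their probabilities. The order $n^{-2/3}$ cannot be improved.

*Proof.* Let $x_0$ be a most likely point. Then $T_n=nx_0+\sum_r(x_r-x_0)S_r$, with $S$ as in Theorem 3 and $\alpha=1/(d+1)$. Affine maps preserve infinite divisibility and do not increase $d_{\rm TV}$. A point of probability $p$ contributes at most $\min\{p,(np)^{-2}+n^{-1}\}\le2n^{-2/3}$ to (2). For sharpness, take $n\ge3$ and $p_i=n^{-2/3}$ in Corollary 1. ∎

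## III. Outlook

A count whose generating polynomial has only real zeros is distributed as a sum of independent Bernoulli variables. Hypergeometric counts and the number of descents of a uniform permutation are examples; see Pitman (1997). The $p_i$ are then seldom explicit, but the cumulants often are, and $\kappa_2-\kappa_4=6\sum_ip_i^2(1-p_i)^2\asymp\beta$. For any such count with $\kappa_2-\kappa_4\ge1$, Theorem 2 gives
$$\Delta_{\rm K}(W)\asymp\Delta(W)\asymp\frac{\kappa_2-\kappa_4}{\kappa_2^2}.$$

Two questions are not settled here: the dependence of (2) on $d$, and the order of $\Delta(S)$ when the vector summands have no common value with probability bounded below.

## IV. Proofs of the New Bounds

We write $\varphi$ for characteristic functions, and ${\rm CP}(\nu)$ for a compound Poisson variable with finite Lévy measure $\nu$.

In the scalar case, subtracting an integer lets us assume that
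$$W=\sum_i\sigma_iY_i,\qquad Y_i\sim{\rm Bern}(q_i),\qquad\sigma_i=\pm1,$$
where $a$ and $b$ are the sums of the $q_i$ over the positive and negative signs. Replacing $W$ by $-W$ exchanges $a$ and $b$, so we assume $a\ge b$ unless stated otherwise. The first three cumulants of $W$ are
$$\kappa_1=a-b,\qquad\kappa_2=a+b-\beta,\qquad\kappa_3=\kappa_1-\xi,$$
where $\xi=\sum_i\sigma_i(3q_i^2-2q_i^3)$. Note that $|\xi|\le3\beta$, $|\kappa_3|\le\kappa_2$ and $(a+b)/2\le\kappa_2\le v$.

### A. Proof of the lower bound in Theorem 2

Let $Z$ be infinitely divisible with Lévy measure $\nu$, and let $\delta>0$ satisfy $d_{\rm K}(P_W,P_Z)\le\delta$. We show that $\delta\gtrsim\mathcal E$.

Put $N=A\sqrt v$, where $A$ is a sufficiently large absolute constant. The small constants $c_1,c_2,c_3$ below are chosen after $A$. Since $\mathcal E\le2/v$, we may assume that $\delta\le c_1/v$.

*Step 1: the jumps of $Z$ are almost all integers.* For $M\ge1$, let $I_M=[\kappa_1-M\sqrt v,\kappa_1+M\sqrt v]$. The probabilities of any interval under $W$ and $Z$ differ by at most $2\delta$. Apply this to $I_M$, with Chebyshev's inequality, and to the open intervals between consecutive integers. This gives
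$$\mathbb P(Z\notin I_M)\le M^{-2}+2\delta,\qquad\mathbb P(Z\in I_M\setminus\mathbb Z)\le8M\delta\sqrt v. \tag{3}$$
Taking $M=4$ shows that $\mathbb P(Z\in\mathbb Z)\ge0.9$. Hence $|\varphi_Z(2\pi j)|\ge0.8$ for every integer $j$. By the Lévy–Khintchine formula, $Z$ has no Gaussian component and
$$\int(1-\cos2\pi jx)\,\nu(dx)\le\ln\tfrac54 .$$
Averaging over $j=1,\dots,J$ and applying Fatou's lemma gives $\nu(\mathbb R\setminus\mathbb Z)\le\ln\frac54$. Thus $\nu$ is finite and $Z=m+{\rm CP}(\nu)$. With probability at least $\frac45$ there is no non-integer jump. This event meets $\{Z\in\mathbb Z\}$, so $m\in\mathbb Z$.

Let $\eta=\nu((-2,2)\setminus\mathbb Z)$. The sum of $m$ and the integer jumps lies in $I_4$ with probability at least $\frac12$. Independently, with probability at least $\frac45\eta$, there is exactly one non-integer jump and it lies in $(-2,2)$. Therefore $\frac25\eta\le\mathbb P(Z\in I_6\setminus\mathbb Z)$, and (3) yields
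$$\eta\lesssim\delta N. \tag{4}$$

*Step 2: comparison of the characteristic exponents.* For $|u|\le4/N$, let $\Psi_Z,\Psi_W$ be the continuous logarithms of $\varphi_Z,\varphi_W$ that vanish at zero. The function $f(u)=e^{-\mathrm i\kappa_1u}\varphi_W(u)$ satisfies $|f|\ge\frac12$, $|f'|\le\sqrt v$ and $|f''|\le v$ there.

Integration by parts gives
$$|\mathbb Eg(Z)-\mathbb Eg(W)|\le\delta\int|g'|. \tag{5}$$
Take for $g$ the function $e^{\mathrm iux}$ times a piecewise linear cutoff that equals one on $I_M$ and zero outside $I_{2M}$. Then $|\varphi_Z(u)-\varphi_W(u)|\lesssim M\delta+M^{-2}$, which is $O(\delta^{2/3})$ for $M=\delta^{-1/3}$. Consequently,
$$\Psi_Z-\Psi_W=\frac{\varphi_Z-\varphi_W}{\varphi_W}+O(\delta^{4/3}).$$

Let $\psi$ be a $C^2$ function supported in $[1,2]$, with $\psi,\psi',\psi''=O(1)$, and let $j\in\{\pm1,\pm2\}$. Define
$$g(x)=\int e^{\mathrm ij\theta(x-\kappa_1)/N}\frac{\psi(\theta)}{f(j\theta/N)}\,d\theta .$$
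Two integrations by parts give $|g'(x)|\lesssim N^{-1}(1+|x-\kappa_1|/N)^{-2}$. Hence (5) implies
$$\left|\int(\Psi_Z-\Psi_W)(j\theta/N)\,\psi(\theta)\,d\theta\right|\lesssim\delta. \tag{6}$$

*Step 3: three test functions.* We use bounded substitutes for $x^2-x$, $x^3-x$ and $x^4-x^2$. For $t=\theta/N$ with $\theta\in[1,2]$, put $[x]=\sin(tx/2)/\sin(t/2)$ and
$$G_2(x)=[x][x-1],\qquad G_3(x)=([x]^3-[x])\cos\frac{tx}2,\qquad G_4(x)=[x]^4-[x]^2 .$$
Each has the form
$$G_k(x)=\sum_{j=\pm1,\pm2}c_{kj}(\theta)(e^{\mathrm ijtx}-1),$$
where $N^{-k}c_{kj}$ and its first two derivatives are bounded. Put $A_k=\sum_jc_{kj}(\theta)\Psi_W(jt)$.

Let a bar denote the average over $\theta$ against a fixed smooth probability density supported in $[1,2]$. Since $\Psi_Z(u)=\mathrm imu+\int(e^{\mathrm iux}-1)\nu(dx)$, estimate (6) gives
$$m\,\bar G_k'(0)+\int\bar G_k\,d\nu=\bar A_k+O(\delta N^k),\qquad k=2,3,4. \tag{7}$$

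Write $\langle x\rangle=\min\{|x|,N\}$. For $|x|\ge2$,
$$\bar G_2(x)\gtrsim\langle x\rangle^2,\qquad|\bar G_3(x)|\lesssim\langle x\rangle^3,\qquad\bar G_4(x)\gtrsim\langle x\rangle^4. \tag{8}$$
The middle bound follows from $|[x]|\lesssim\langle x\rangle$. For $2\le|x|\le N$, the other two hold for each $\theta$, because $[x]$ and $[x-1]$ have the sign and order of $x$, and $|[x]|\ge[2]\ge1.9$.

For $|x|>N$, the average of $\sin^2(\theta x/2N)$ is bounded below, since it is a positive continuous function of $|x|/N$ with limit $\frac12$. So $[x]^2$ and $[x]^4$ have averages of order $N^2$ and $N^4$. Finally, $G_2-[x]^2=O(N)$ and $G_4-[x]^4=O(N^2)$. This proves (8).

On $(-2,2)$ the three functions are bounded. At $\pm1$ we have $G_3=G_4=0$ and $G_2\ge0$. By (4), the non-integer points of $(-2,2)$ can be absorbed in the error term of (7). Define
$$Q_k=\int_{|x|\ge2}\langle x\rangle^k\,\nu(dx),$$
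so that $Q_3\le Q_4$ and $Q_3^2\le Q_2Q_4$.

*Step 4: evaluation of the $A_k$.* Let $s=\sin(t/2)$, $\omega_i=4q_i(1-q_i)\ge2q_i$ and $\ell(y)=-y^{-1}\ln(1-y)$. We have $|\varphi_W(t)|^2=\prod_i(1-\omega_is^2)$ and
$$s^4G_4(x)=(1-s^2)\sin^2\frac{tx}2-\frac14\sin^2tx .$$
Since $\ell'\ge\frac12$ and $s$ is small,
$$A_4=\frac{1-s^2}{4s^2}\sum_i\omega_i\Bigl(\ell(\omega_is^2)-\ell\bigl(4\omega_is^2(1-s^2)\bigr)\Bigr)\le-\frac{(1-s^2)(3-4s^2)}8\sum_i\omega_i^2\le-\beta. \tag{9}$$

Next, let $\nabla_\sigma G(x)=G(x+\sigma)-G(x)$. Expanding the logarithms in $\Psi_W$ gives
$$A_k=\sum_i\sum_{l\ge1}\frac{(-1)^{l-1}}l\,q_i^l\,\nabla_{\sigma_i}^lG_k(0),\qquad|\nabla^l_\sigma G_k(0)|\lesssim N^k(4/N)^l .$$
Here $G_2(1)=0$, $G_2(-1)\le2$ and $\nabla_\sigma^2G_2(0)=2+O(N^{-2})$. Also, $G_3(\pm1)=0$ and $\nabla^2_\sigma G_3(0)=6\sigma+O(N^{-2})$. Therefore
$$A_2\le\tau+O(\beta/N),\qquad A_3=-3\sum_i\sigma_iq_i^2+O\Bigl(\beta N^{-2}+\sum_iq_i^3\Bigr). \tag{10}$$

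*Step 5: conclusion.* Since $G_4'(0)=0$, relations (7)–(9) give
$$Q_4+\beta\lesssim\delta N^4. \tag{11}$$
In particular, $\delta\gtrsim\beta/v^2$. If $\delta N^4\ge c_2$, then also $\delta\gtrsim1/v^2$ and we are done. We are also done if $\tau\ge\beta$, because then $\mathcal E\le2\beta/v^2$. So assume that $\delta N^4<c_2$ and $\tau<\beta$.

We have $|\bar G_3'(0)|\ge1$. By (7), (10) and (11),
$$|m|\lesssim Q_3+\beta+\delta N^3\lesssim c_2 .$$
For small $c_2$, the integer $m$ must be zero.

By (11), $\beta\lesssim c_2$. The condition $\tau<\beta$ means that $b<\beta$. Hence $\sum_{\sigma_i=-1}q_i^2\le\beta^2$, and also $\sum_iq_i^3\le\beta^{3/2}$. Thus $\bar A_3\le-2\beta$ by (10). The cases $k=3$ and $k=2$ of (7) now give
$$\beta\lesssim Q_3+\delta N^3,\qquad Q_2+\tau_-\lesssim\tau_++\frac\beta N+\delta N^2. \tag{12}$$

Put $E=\beta^2/(N^4\tau_++N^3\beta)\le\beta/N^3$. If $\delta N^3\ge c_3\beta$, then $\delta\gtrsim E$. Otherwise, for small $c_3$, (11) and (12) give
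$$\beta^2\lesssim Q_3^2\le Q_2Q_4\lesssim(\tau_++\beta/N)\,\delta N^4,$$
and again $\delta\gtrsim E$.

Finally, if $\tau<0$, then $E=\beta/N^3$, and (12) gives $\tau_-/N^2\lesssim E+\delta\lesssim\delta$. Altogether, $\delta\gtrsim\mathcal E$. ∎

### B. An inversion lemma

One lemma serves for both upper bounds. Let the $X_i$ be independent, equal to $\sigma_ie_r$ with probability $p_{ir}$, and otherwise zero, where $\sigma_i=\pm1$ and $\mathbb P(X_i=0)\ge\alpha$. Define $S,\lambda_r,\beta_r,v_r$ as in Theorem 3, and put $h_r=v_r^{-1/2}$.

Let $Z=m+{\rm CP}(\nu)$, with $m\in\mathbb Z^d$ and $\nu$ finitely supported in $\mathbb Z^d$. Call $Z$ *admissible* if $\mathbb EZ=\mathbb ES$ and, for every $r$,
$$\nu_{e_r}+\nu_{-e_r}\gtrsim\lambda_r,\qquad\sum_k\nu_kk_r^2\lesssim v_r,\qquad|k_r|h_r\lesssim1\ \text{ whenever }\nu_k>0 .$$
With $y_i(t)=\varphi_{X_i}(t)-1$, define the entire function
$$L(t)=\mathrm i\,m\cdot t+\sum_k\nu_k(e^{\mathrm ik\cdot t}-1)-\sum_i\Bigl(y_i-\frac{y_i^2}2+\frac{y_i^3}3\Bigr).$$
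Up to powers of $\mathrm i$, its derivatives of orders one to three at zero are the differences between the cumulants of $Z$ and $S$.

Let $\Gamma$ be the set of complex vectors with $t_r=h_r(x_r\pm\mathrm i)$, where $x_r$ is real, $|h_rx_r|\le\pi$, and the signs are arbitrary. On $\Gamma$, put $R=1+|x|$.

**Lemma 1.** Suppose that $Z$ is admissible, that $\beta_rh_r^4\lesssim\varepsilon$ for all $r$, and that $|L(t)|\lesssim\varepsilon R^4$ on $\Gamma$. Then $d_{\rm TV}(P_S,P_Z)\lesssim\varepsilon$.

*Proof.* Let $\mu=\mathbb ES$, $f(t)=e^{-\mathrm i\mu\cdot t}\varphi_S(t)$ and $g(t)=e^{-\mathrm i\mu\cdot t}\varphi_Z(t)$. Write $t=t'+\mathrm it''\in\Gamma$.

The $i$th factor of $|f(t)|$ is $\mathbb Ee^{-t''\cdot(X_i-\mathbb EX_i)}$ times the modulus at $t'$ of the characteristic function of an exponential tilt of $X_i$. The first quantity is at most $\exp(C\sum_rp_{ir}h_r^2)$. The tilted law has mass $\gtrsim1$ at zero and $\gtrsim p_{ir}$ at $\sigma_ie_r$. So the second is at most $\exp(-c\sum_rp_{ir}(1-\cos t_r'))$. For $g$ we have
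$$\ln|g(t)|=\sum_k\nu_k(e^{-k\cdot t''}-1+k\cdot t'')-\sum_k\nu_ke^{-k\cdot t''}(1-\cos k\cdot t').$$
Using admissibility, and the fact that $|x_r|\le\pi$ when $\lambda_r<1$, we obtain
$$|f(t)|+|g(t)|\lesssim e^{-c|x|^2}. \tag{13}$$

Since $|y_i|\lesssim R\sum_rp_{ir}h_r$, we have $\sum_i|y_i|^4\lesssim\varepsilon R^4$. If some $|y_i|>\frac12$, then $\varepsilon R^4\gtrsim1$. Otherwise $g/f=\exp(L+O(\varepsilon R^4))$, and we use $|e^z-e^w|\le|z-w|\max\{|e^z|,|e^w|\}$. In both cases, (13) gives
$$|f(t)-g(t)|\lesssim\varepsilon R^4e^{-c|x|^2}.$$

In the Fourier inversion formula for the mass at $k$, move the $r$th contour to ${\rm Im}\,t_r=\pm h_r$, with sign opposite to that of $k_r-\mu_r$. The side contributions cancel by periodicity. Hence
$$|\mathbb P(S=k)-\mathbb P(Z=k)|\lesssim\varepsilon\prod_rh_re^{-h_r|k_r-\mu_r|}.$$
Summing over $k\in\mathbb Z^d$ completes the proof. ∎

### C. Proof of the upper bound in Theorem 2

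By the inequality of Le Cam (1960), $W$ is within $\beta$ in total variation of a difference of independent Poisson variables with means $a$ and $b$. This suffices if $v\le8$. Assume from now on that $v=a+b>8$.

We apply Lemma 1 with $d=1$ and $\alpha=\frac12$. The measure $\nu$ will have masses $\nu_{\pm1}$ at $\pm1$, and a mass $\rho\ge0$ at one integer $j$ with $2\le|j|\lesssim\sqrt v$. On the strip $|{\rm Im}\,t|\le v^{-1/2}$,
$$|L^{(4)}(t)|\lesssim D_4:=\beta+|\nu_1-a|+|\nu_{-1}-b|+j^4\rho .$$
For admissible $Z$, Taylor's theorem and Lemma 1 therefore give
$$d_{\rm TV}(P_W,P_Z)\lesssim\frac{|\kappa_2(Z)-\kappa_2|}v+\frac{|\kappa_3(Z)-\kappa_3|}{v^{3/2}}+\frac{D_4}{v^2}. \tag{14}$$
In each construction below, the masses are nonnegative, the mean is matched, $\nu_1\ge v/8$ and $\kappa_2(Z)\lesssim v$. So $Z$ is admissible.

*Construction 1.* Here only, orient $W$ so that $\kappa_3\ge0$, without requiring $a\ge b$. Take
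$$m=\lceil\xi\rceil,\quad j=2,\quad\rho=\frac{m-\xi}6,\quad\nu_1=\frac{\kappa_2+\kappa_3}2-6\rho,\quad\nu_{-1}=\frac{\kappa_2-\kappa_3}2+2\rho .$$
Three cumulants are matched, and $D_4\lesssim1+\beta$. Thus $\Delta(W)\lesssim(1+\beta)/v^2$. This settles the case $\beta\ge1$, so let $\beta<1$ and $a\ge b$.

*Construction 2, for $\tau\ge\beta/\sqrt v$.* Put $k=1+\lceil3\beta/\tau\rceil$, so that $2\le k\lesssim\sqrt v$. Let $j=-k$ if $\xi\ge0$, and $j=k$ otherwise. Take $m=0$ and
$$\rho=\frac{|\xi|}{k^3-k},\qquad\nu_1=a-\frac{\beta+(j^2+j)\rho}2,\qquad\nu_{-1}=\frac{\tau-(j^2-j)\rho}2 .$$
The masses are nonnegative because $(j^2\pm j)\rho\le|\xi|/(k-1)\le\min\{\tau,3\beta\}$. Three cumulants are matched, and $D_4\lesssim k\beta\lesssim\beta+\beta^2/\tau$. Hence
$$\Delta(W)\lesssim\frac\beta{v^2}+\frac{\beta^2}{v^2\tau}.$$

*Construction 3, for $\tau<\beta/\sqrt v$.* Take $m=\rho=0$, $\nu_{-1}=\tau_+/2$ and $\nu_1=a-b+\tau_+/2$. Then $\kappa_2(Z)-\kappa_2=\tau_-$, $\kappa_3(Z)-\kappa_3=\xi$ and $D_4\le2\beta$. Hence
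$$\Delta(W)\lesssim\frac{\tau_-}v+\frac\beta{v^{3/2}}.$$

Construction 1 gives the first alternative in (1). Constructions 2 and 3 together give the second. Since $\Delta_{\rm K}\le\Delta$, Theorem 2 follows. ∎

### D. Proof of Theorem 3

Let $\varepsilon_r=\min\{\beta_r/v_r,(1+\beta_r)/v_r^2\}$ and $\varepsilon=\max_r\varepsilon_r$.

*Lower bound.* Marginals of infinitely divisible laws are infinitely divisible, so $\Delta(S)\ge\Delta_{\rm K}(S_r)$. If $p_{ir}\le\frac12$ for all $i$, then Corollary 1 gives $\Delta_{\rm K}(S_r)\gtrsim\varepsilon_r$. Otherwise $\beta_r>\frac14$. Since $\alpha p_{ir}\le\min\{p_{ir},1-p_{ir}\}\le p_{ir}$, the first term of (1) then gives $\Delta_{\rm K}(S_r)\gtrsim\beta_r/v_r^2\gtrsim\varepsilon_r$.

It remains to prove that $\Delta(S)\lesssim\varepsilon$.

*Step 1: two kinds of coordinates.* Let
$$\mathcal T=\{r:\lambda_r\ge4/\alpha,\ \beta_r\lambda_r\ge1\},$$
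and let $\mathcal P$ be its complement. Coordinates in $\mathcal P$ will keep Poisson marginals. On $\mathcal T$ we shall match all joint cumulants up to order three. With $B_r=1+\beta_r$, the definitions give
$$\begin{aligned}&B_rh_r^4\lesssim\varepsilon,\quad B_r\le2\lambda_r&&(r\in\mathcal T),\\&\beta_rh_r^2\lesssim\varepsilon,\quad\ \beta_r\lesssim1&&(r\in\mathcal P).\end{aligned} \tag{15}$$

Number the coordinates so that $\mathcal P$ comes first and $\beta_r$ is nondecreasing on $\mathcal T$. Put
$$\beta_{rs}=\sum_ip_{ir}p_{is}\le\sqrt{\beta_r\beta_s},\qquad\gamma_{rsl}=\sum_ip_{ir}p_{is}p_{il}\le\beta_{rs}.$$
Then $\beta_{rs}\lesssim B_s$ whenever $r\le s$ and $s\in\mathcal T$.

*Step 2: second cumulants.* Writing $\delta_k$ for a unit mass at $k$, set
$$\nu^0=\sum_r\lambda_r\delta_{e_r}-\sum_{s\in\mathcal T}\beta_s\delta_{e_s}+\sum_{s\in\mathcal T}\sum_{r<s}\beta_{rs}\bigl(\delta_{e_r-e_s}-\delta_{e_r}-\delta_{e_s}\bigr).$$
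Its mass at $e_r$ is at least $\lambda_r-\sum_s\beta_{rs}\ge\alpha\lambda_r$. Its first moment in a coordinate $r\in\mathcal P$ is $\lambda_r$. Its second moments on $\mathcal T$ equal the covariances of $S$.

For indices in $\mathcal T$, let $T_{rsl}$ be the third joint cumulant of $S$ minus $\sum_k\nu^0_kk_rk_sk_l$. For $r<s<l$, direct computation gives
$$T_{sss}=2\gamma_{sss}-2\beta_s+2\sum_{j<s}\beta_{js},$$
$$T_{rrs}=2\gamma_{rrs},\qquad T_{rss}=2\gamma_{rss}-2\beta_{rs},\qquad T_{rsl}=2\gamma_{rsl}.$$
Consequently,
$$|T_{rsl}|\lesssim\sqrt{B_rB_s}\qquad(r\le s\le l\text{ in }\mathcal T). \tag{16}$$

*Step 3: third cumulants and the translation.* We build a signed correction $\zeta$, supported on vectors that vanish on $\mathcal P$. Let $K\ge2$ be an integer. Until $K$ is fixed, constants do not depend on it.

For each triple $r\le s\le l$ in $\mathcal T$, not all equal, put
$$n_j=K\bigl\lceil(B_j/B_r)^{1/4}\bigr\rceil\quad(j\in\{r,s,l\}),\qquad\rho=\frac{|T_{rsl}|}{n_rn_sn_l}.$$
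Spread the mass $\rho$ uniformly over the points $\sum_{j\in\{r,s,l\}}\epsilon_jn_je_j$, where the sum is over distinct indices and the signs satisfy $\epsilon_r\epsilon_s\epsilon_l={\rm sign}\,T_{rsl}$.

This measure has $(r,s,l)$ moment $T_{rsl}$. Its other mixed moments of orders two and three vanish. By (16), $\rho\lesssim B_r/K^3$, and therefore
$$\rho n_j^p\lesssim K^{p-3}B_j,\qquad p=2,3,4.$$
Subtract the mass $\rho n_j^2$ at each of these $e_j$, which restores the second moments.

After all such triples have been treated, each $s\in\mathcal T$ has a remaining third-moment defect $T_s'=O(B_s)$. Add a mass $\rho$ at $\pm Ke_s$ and subtract $K^2\rho$ at $e_s$, choosing the sign and $\rho\ge0$ so that $(\pm K^3-K^2)\rho=T_s'$. Again $\rho\lesssim B_s/K^3$.

Finally, for each $s\in\mathcal T$, add $\theta_s(\delta_{2e_s}+2\delta_{-e_s}-6\delta_{e_s})$. Its second and third moments vanish, and its first moment is $-6\theta_se_s$. We can thus choose $\theta_s\in[0,\frac16)$ so that, with $\nu=\nu^0+\zeta$,
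$$m=\mathbb ES-\sum_k\nu_kk\in\mathbb Z^d .$$
The vector $m$ vanishes on $\mathcal P$.

The total mass subtracted at $e_s$ is at most $CB_s/K+1$. Since $B_s\le2\lambda_s$ and $\lambda_s\ge4/\alpha$, this is at most $\alpha\lambda_s/2$ for a sufficiently large $K=K(d,\alpha)$, which we now fix. Hence $\nu\ge0$. For $s\in\mathcal T$ we also have
$$\sum_k|\zeta_k|k_s^4\lesssim B_s, \tag{17}$$
and every jump satisfies $|k_s|\lesssim B_s^{1/4}\lesssim h_s^{-1}$. So $Z=m+{\rm CP}(\nu)$ is admissible, and its cumulants of orders up to three agree with those of $S$ on $\mathcal T$.

*Step 4: the bound on $L$.* Put $z_r=e^{\mathrm it_r}$ and $u_r=z_r-1$. We use the identity
$$z_r/z_s-z_r-z_s+1+u_ru_s=u_ru_s^2/z_s+z_s^{-1}-z_s .$$
It gives
$$\begin{aligned}L(t)={}&\mathrm i\,m\cdot t+\sum_k\zeta_k(e^{\mathrm ik\cdot t}-1)+\sum_{s\in\mathcal T}\Bigl[\beta_s\Bigl(\frac{u_s^2}2-u_s\Bigr)+(z_s^{-1}-z_s)\sum_{r<s}\beta_{rs}\Bigr]\\&+\sum_{s\in\mathcal T}\sum_{r<s}\beta_{rs}\frac{u_ru_s^2}{z_s}+\frac12\sum_{r,s\in\mathcal P}\beta_{rs}u_ru_s-\frac13\sum_{r,s,l}\gamma_{rsl}u_ru_su_l .\end{aligned}$$
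On $\Gamma$ we have $|t_r|+|u_r|\lesssim h_rR$. Hölder's inequality gives $\gamma_{rsl}\le\beta_r^{1/2}\beta_s^{1/4}\beta_l^{1/4}$ for indices in any order.

First consider the terms containing a factor $u_r$ with $r\in\mathcal P$. They are $O(\varepsilon R^3)$, because (15) gives
$$\beta_{rs}h_rh_s^2\lesssim\varepsilon,\qquad\gamma_{rsl}h_rh_sh_l\lesssim\varepsilon,\qquad\beta_{rs}h_rh_s\lesssim\varepsilon\ \text{ if }s\in\mathcal P .$$

The other terms add up to the restriction of $L$ to $t_r=0$, $r\in\mathcal P$. By Step 3, its Taylor polynomial of degree three vanishes. It is therefore enough to bound the Taylor remainder of each term.

By (15) and (17), the terms on the first line have remainders of total order at most $\sum_{s\in\mathcal T}B_s|t_s|^4\lesssim\varepsilon R^4$.

For $r<s$ in $\mathcal T$, the pair term has remainder of order at most
$$\beta_{rs}(h_r^2h_s^2+h_rh_s^3)R^4\lesssim\varepsilon R^4 .$$
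Here we used $\beta_{rs}\le\beta_r^{1/2}\beta_s^{1/2}\le\beta_r^{1/4}\beta_s^{3/4}$, which relies on the ordering.

The cubic terms have remainders of order at most
$$\gamma_{rsl}h_rh_sh_l(h_r+h_s+h_l)R^4\lesssim\varepsilon R^4 .$$

Thus $|L(t)|\lesssim\varepsilon R^4$ on $\Gamma$, and Lemma 1 gives $\Delta(S)\lesssim\varepsilon$. ∎

## V. A Comparison of the New Bounds with Known Results

*Poisson approximation.* Suppose that all $p_i\le\frac12$ and $\beta>0$. Theorem 1 and Corollary 1 give
$$\frac{d_{\rm TV}(P_W,{\rm Po}(\lambda))}{\Delta(W)}\asymp\max\left\{1,\frac{\lambda\beta}{1+\beta}\right\}.$$
So the Poisson law is optimal among infinitely divisible laws, up to a constant factor, exactly when $\lambda\min\{1,\beta\}$ stays bounded. In that range, a lower bound of the order found by Barbour and Hall (1984) and Sason (2013) holds against the whole class, even in the Kolmogorov distance. Our constants are not evaluated, and we claim no numerical improvement on theirs for the Poisson target.

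*Translated Poisson approximation.* Refinements by translation and by signed perturbation were developed by Barbour and Xia (1999), among others. Röllin (2007) gives the translated Poisson bound $\bigl(2+(\sum_ip_i^3(1-p_i))^{1/2}\bigr)/\kappa_2$. For $p_i$ bounded away from $0$ and $1$, this has order $n^{-1/2}$. Theorem 2 shows that the best order is then $n^{-1}$.

*Identically distributed summands.* For ${\rm Bin}(n,p)$ with $p\le\frac12$, Corollary 1 gives the order $\min\{np^2,p,(np)^{-2}+n^{-1}\}$. We do not claim this case as new; see Presman (1983), Arak and Zaitsev (1988), and the survey of Čekanavičius and Novak (2022). These are the closest earlier results, and Construction 1 follows Presman's idea of matching three moments with a translated compound Poisson law. A binomial law always has $\tau=-\beta$, so the dependence on $\tau$ in (1) and the long jumps of Construction 2 do not arise there. The use of moment inequalities for the Lévy measure to obstruct infinitely divisible approximation is also an established idea; see Chistyakov (1995).

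*Vectors.* Meshalkin (1960) considered multinomial laws in the uniform distance. Roos (2017) gives total variation upper bounds for approximating sums of Bernoulli vectors by product Poisson laws and by signed measures. His constants, unlike ours, do not depend on the dimension. Theorem 3 gives matching bounds over all infinitely divisible probability laws. The constant in Corollary 2 is allowed to depend on the number of atoms, and some restriction of this kind is necessary: Zaitsev (1991) constructed a law whose convolution powers stay bounded away from the infinitely divisible laws in total variation.
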